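# How Close to the Global Minimum Can SPOQ $\ell_p$-over-$\ell_q$ Minimization Get? Sharp Bounds for Proximal Oracle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPOQ penalty of Cherni, Chouzenoux, Duval and Pesquet is the logarithm of a smoothed $\ell_p$-over-$\ell_q$ ratio, with $p\in\,]0,2[$ and $q\ge2$. Its sum with a convex data term is minimized by proximal steps, which are known to reach a critical point. We determine how far this guarantee can be improved for general convex data terms, under mild conditions on the smoothing parameters and the size of the domain. In dimension $N$, the best worst-case optimality gap achievable with polynomially many proximal steps is $(\omega+o(1))\log N$, where
$$\omega=\max\Big\{\frac1p-1,\ \frac1q\Big(\frac1p-\frac1q\Big),\ \frac1q\Big(1-\frac pq\Big)\Big\}.$$
We find the optimal gap up to an additive constant, for budgets ranging from polynomial to exponential. For $\ell_1$-over-$\ell_2$ with a polynomial budget, the optimal approximation factor has order exactly $N^{1/4}$. The lower bound is unconditional and covers every randomized method that accesses the data through convex subproblems. For rational $p$ and integer $q$, we also construct instances whose proximity operator is computable in polynomial time and on which improving $\omega$ is NP-hard. All our hard instances are polytopes of nonnegative signals.

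**Index Terms.** Inverse problems, list decoding, lower bounds, majorize-minimize method, nonconvex optimization, norm ratio, sparsity.

## I. Introduction and background

### A. Optimizing sparsity with norm ratios

For $p<q$, the ratio $\|x\|_p/\|x\|_q$ measures how spread out a signal $x\in\mathbb R^N$ is, regardless of its amplitude. Set $d=1/p-1/q$. The ratio equals $k^d$ on a signal made of $k$ equal spikes, and it ranges from $1$ to $N^d$.

Cherni, Chouzenoux, Duval and Pesquet [1] introduced a smoothed logarithm $\Psi$ of this ratio, called SPOQ, which extends the SOOT penalty of [2]. They minimize $\Psi+\Phi$ by a trust-region variable metric forward-backward method (TR-VMFB), which uses the convex term $\Phi$ only through its proximity operator. Their main theorem gives convergence to a critical point when $\Phi$ is semi-algebraic and includes a compact constraint.

Recovery theorems for norm ratios, such as those of [3], [4], concern global minimizers. A critical point can miss the optimal ratio by a factor of order $N^d$, the largest possible, even after $\ell_1$ initialization (Remark 1). We ask how much of this loss can be removed by better metrics, better majorants, restarts or randomization.

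### B. Known results on global minimization

Tao, Zhang and Zhao [5] proved that exact minimization of the ratio is strongly NP-hard for $p\le1<q$, already under explicit linear constraints. On the positive side, $\ell_1$-over-$\ell_\infty$ minimization reduces to $N$ linear programs by guessing the largest entry [6], [7]. Our algorithm builds on that idea. We know of no earlier determination of the optimal approximation factor for finite $q$.

The closest oracle results concern radii of convex bodies. For example, the best polynomial-time factor for the Euclidean diameter has order $\sqrt{N/\log N}$ [8]. Hiding a random set inside a symmetric structure is a standard device in submodular optimization [9]. Dobzinski and Vondrák [10] used list-decodable codes to turn such oracle bounds into computational hardness. We adapt both devices to norm ratios.

### C. Contribution and outline

Under Assumption 1 below, which restricts the smoothing parameters and bounds the domain, we prove three results.

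1. A multistart forward-backward method reaches an explicit optimality gap for every convex $\Phi$ (Theorem 1).
2. In the worst case over $\Phi$, no method solving a comparable number of convex subproblems improves this gap by more than an additive constant (Theorem 2).
3. For rational $p$ and integer $q$, improving the exponent $\omega$ is NP-hard, even when a polynomial-time program for the proximity operator is supplied (Theorem 3).

For SOOT, the worst-case factor thus drops from $N^{1/2}$ at a critical point to $N^{1/4}$ with a polynomial budget, and no further. For the choice $(p,q)=(3/4,2)$ favored in [1], it drops from $N^{5/6}$ to $N^{5/12}$.

Our hard instances satisfy the hypotheses of [1, Theorem 1]. They are general polytopes, and we claim no lower bound for the special case of a box intersected with a least-squares ball.

Section II describes the model and a covering property of SPOQ. Section III gives the algorithm, and Section IV the two lower bounds. The propositions are proved in the appendices.

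## II. Proposed formulation

### A. Sparse signal reconstruction with SPOQ

Fix $p\in\,]0,2[$ and $q\in[2,+\infty[$. For positive $\alpha,\beta,\eta$, the penalty of [1] is
$$\Psi(x)=\frac1p\log\Big(\beta^p+\sum_{i=1}^N\big((x_i^2+\alpha^2)^{p/2}-\alpha^p\big)\Big)-\frac1q\log\big(\eta^q+\|x\|_q^q\big).$$
We minimize $\Omega=\Psi+\Phi$, where $\Phi$ is proper, convex and lower semicontinuous. The *gap* of a point $\hat x$ is $\Omega(\hat x)-\min\Omega$. When $\Phi$ is the indicator function $\iota_{\mathcal K}$ of a set $\mathcal K$, the gap is the logarithm of the approximation factor for the smoothed ratio.

**Assumption 1.** We have $N\alpha^p\le2\beta^p$, $\ \beta\le\eta\le x_{\max}$, and $\operatorname{dom}\Phi\subset[-x_{\max},x_{\max}]^N$.

The inequality $\beta\le\eta$ follows from the global minimality condition of [1, Proposition 1]. The smoothing values of [1, Fig. 1] satisfy the assumption for $N=1000$, $p=3/4$ and $x_{\max}=10^5$.

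Unless stated otherwise, constants $C$ and those implied by $\lesssim$ depend only on $p$ and $q$.

### B. Proposed complexity model

An algorithm knows all the parameters, has unlimited computing power, and may be randomized. It learns about $\Phi$ through adaptive *queries* of two kinds:

- it submits a point and receives the value of $\Phi$ there;
- it submits a strictly convex $g:\mathbb R^N\to\mathbb R$ and receives the minimizer of $g+\Phi$.

With $g=\frac12\|\cdot-x\|_{\mathbf A}^2$, the second query returns $\operatorname{prox}_{\mathbf A,\Phi}(x)$. Each trial step of the exact TR-VMFB method is therefore one query. So is a majorize-minimize step with any finite strictly convex majorant of $\Psi$.

We index the budget by an integer $r\in\{1,\dots,N\}$, and set
$$n=N/r,\qquad L=\log(en),\qquad \Lambda=rL,\qquad s=\max\{p,1\}.$$
Then $\log(eN)\le\Lambda\le N$. A budget $e^{O(\Lambda)}$ is polynomial for $r=1$ and exponential for $r=N$. The optimal factor will be
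$$\Gamma=\max\big\{n^{1/p-1}L^{1-d},\ n^{sd/q}\big\}.\tag{1}$$
It has three regimes:

| Range of $p$ | Order of $\Gamma$ | $\omega$ |
|---|---|---|
| $0<p<q/(q+1)$ | $n^{1/p-1}L^{1-d}$ | $1/p-1$ |
| $q/(q+1)\le p\le1$ | $n^{d/q}$ | $d/q$ |
| $1\le p<2$ | $n^{pd/q}$ | $pd/q$ |

We will repeatedly use the identity
$$\tfrac1p-1+\big(1-\tfrac1q\big)(1-d)=\tfrac dq.\tag{2}$$

### C. Mathematical properties

*1) Removing the smoothing.* Define
$$R(x)=\frac{\max\{\|x\|_p,\beta\}}{\max\{\|x\|_q,\eta\}}.$$

**Lemma 1.** Under Assumption 1, $|\Psi-\log R|\le C$ and $\beta/\eta\le R\le N^d$ on $\mathbb R^N$.

*Proof.* The quantity $(t^2+\alpha^2)^{p/2}-\alpha^p$ is nonnegative and lies between $|t|^p-\alpha^p$ and $|t|^p$. The argument of the first logarithm in $\Psi$ therefore lies between $\frac13(\|x\|_p^p+\beta^p)$ and $\|x\|_p^p+\beta^p$. This gives the first claim. The second follows from $\|x\|_q\le\|x\|_p\le N^d\|x\|_q$ and $\beta\le\eta$. ∎

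**Remark 1.** Let $N\ge2$, $u=(\frac12,1,\dots,1)$ and $w=(N,0,\dots,0)$. Let $\mathcal K$ be the segment $[\lambda u,\lambda w]$, whose unique $\ell_1$ minimizer is $\lambda u$. The derivative of $\log(\|\cdot\|_p/\|\cdot\|_q)$ at $u$ along $w-u$ is
$$2N\Big(\frac{2^{-p}}{N-1+2^{-p}}-\frac{2^{-q}}{N-1+2^{-q}}\Big)>0.$$
As $\lambda\to+\infty$, $\Psi(\lambda\,\cdot)$ converges to this log-ratio in $C^1$ near $u$. For large $\lambda$, the point $\lambda u$ is thus a strict local minimizer of $\Psi+\iota_{\mathcal K}$ and a fixed point of TR-VMFB. Its gap is $d\log N-O(1)$.

*2) A convex covering property.* The next result places each signal in a convex cell on which the ratio is never much larger than at the signal itself.

**Proposition 1.** Under Assumption 1, there is an explicit family of at most $e^{C\Lambda}\log(2x_{\max}/\beta)$ pairs $(\mathcal E,\sigma)$, with $\mathcal E$ nonempty, closed and convex and $\sigma>0$, having the following property. For every $x\in[-x_{\max},x_{\max}]^N$, some pair satisfies $x\in\mathcal E$, $\|x\|_\infty\le2\sigma$, and
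$$\operatorname{dist}(z,\mathcal E)\le\mu:=\frac{\sigma}{16N^{1/p}}\quad\Longrightarrow\quad R(z)\lesssim\Gamma R(x).\tag{3}$$
Each cell $\mathcal E$ is a product of intervals and $\ell_s$ balls.

*Proof.* See Appendix A. ∎

## III. Minimization algorithm

### A. Proposed algorithm

Set $W=1+d\log N+\log(\eta/\beta)$. By Lemma 1, $W$ exceeds the oscillation of $\log R$. For each cell, we apply the forward-backward method to $g+\Phi$, where
$$g(z)=\frac W{\mu^2}\operatorname{dist}(z,\mathcal E)^2.$$

> **Algorithm 1: Multistart forward-backward method**
>
> Set $i_{\max}=\lceil1024\,WN^{1+2/p}\rceil$.
>
> For each pair $(\mathcal E,\sigma)$ of Proposition 1, set $\lambda=2W/\mu^2$ and $z_0=0$, and iterate
> $$z_{i+1}=\operatorname{prox}_{\lambda\mathbf I,\Phi}\big(\operatorname{proj}_{\mathcal E}(z_i)\big),\qquad 0\le i<i_{\max}.$$
> Return the final iterate with the smallest value of $\Omega$.

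### B. Global analysis

**Theorem 1.** Under Assumption 1, Algorithm 1 makes at most $e^{C\Lambda}\log^2(2x_{\max}/\beta)$ queries and returns a point with gap at most $\log\Gamma+C$.

*Proof.* The query count follows from Proposition 1 and $N\le e^\Lambda$.

Let $x$ minimize $\Omega$, and consider the pair associated with it. For every $z\in\mathbb R^N$,
$$\Psi(z)\le\Psi(x)+\log\Gamma+C+g(z).\tag{4}$$
If $\operatorname{dist}(z,\mathcal E)\le\mu$, this follows from (3) and Lemma 1. Otherwise $g(z)\ge W$, and Lemma 1 suffices.

The function $g$ is convex with $\lambda$-Lipschitz gradient $\lambda(z-\operatorname{proj}_{\mathcal E}z)$. Put $G=g+\Phi$. The standard forward-backward inequality [11, Lemma 2.3] states that, for every $y$,
$$G(z_{i+1})\le G(y)+\tfrac\lambda2\big(\|y-z_i\|_2^2-\|y-z_{i+1}\|_2^2\big).$$
Taking $y=z_i$ shows that $G(z_i)$ is nonincreasing. Now take $y=x$ and sum over $i$. Since $g(x)=0$ and $\|x\|_2^2\le4N\sigma^2$,
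$$G(z_{i_{\max}})\le\Phi(x)+\frac{\lambda\|x\|_2^2}{2i_{\max}}\le\Phi(x)+1.$$
Adding (4) at $z=z_{i_{\max}}$ proves the theorem. ∎

Any descent method started from this output, TR-VMFB for instance, keeps the same guarantee.

## IV. Lower bounds

### A. Preliminaries

We construct a polytope of spread-out signals to which a sparse vertex can be added almost invisibly.

Let $1\le k\le N_0\le N$ be integers. Let $F$ be concave and nondecreasing on $\{0,\dots,N_0\}$, with $F(0)=0$, $F(1)\le1$ and $F(N_0)=k$. Its increments $v_t=F(t)-F(t-1)$ are nonincreasing and satisfy $0\le v_t\le F(t)/t$. Let $\mathcal P\subset[0,1]^{N_0}$ be the convex hull of all coordinate permutations of $v$.

For $\theta\in\mathbb R^{N_0}$, sort the entries as $\theta_{(1)}\ge\dots\ge\theta_{(N_0)}$, breaking ties by index. Let $T_t(\theta)$ be the set of the first $t$ indices in this order.

**Lemma 2.**

(i) We have $\max_{z\in\mathcal P}\langle\theta,z\rangle=\sum_t\theta_{(t)}v_t$. If $|S|=k$ and $|S\cap T_t(\theta)|\le F(t)$ for all $t$, then $\langle\theta,\mathbf 1_S\rangle$ does not exceed this maximum.

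(ii) Every $z\in\mathcal P$ satisfies $\|z\|_q\le\|v\|_q$. If $p<1$ and $F(t_0)\le3k/4$ for some $t_0\ge1$, then also $\|z\|_p\gtrsim k\,t_0^{1/p-1}$.

*Proof.* (i) The first claim is the rearrangement inequality. Summation by parts gives
$$\langle\theta,\mathbf 1_S\rangle=k\theta_{(N_0)}+\sum_{t<N_0}(\theta_{(t)}-\theta_{(t+1)})\,|S\cap T_t(\theta)|.$$
Replacing each cardinality by $F(t)$ can only increase the right-hand side, and turns it into $\sum_t\theta_{(t)}v_t$.

(ii) The first claim follows from convexity. For $p<1$, the function $\|\cdot\|_p^p$ is concave on the nonnegative orthant, so $\|z\|_p\ge\|v\|_p$. The entries $v_t$ with $t>t_0$ are at most $k/t_0$ and sum to at least $k/4$. Hence $\|v\|_p^p\ge(k/4)(k/t_0)^{p-1}$. ∎

We pad vectors with zeros to length $N$. For a background level $b\in[0,1]$, set
$$M(z)=\tfrac12x_{\max}(z+b\mathbf 1).$$
This map sends $[0,1]^N$ into $[0,x_{\max}]^N$. Since $\beta\le\eta\le x_{\max}$, we have for $|S|=k$ and $z\in\mathcal P$
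$$R(M(\mathbf 1_S))\lesssim\frac{k^{1/p}+bN^{1/p}}{k^{1/q}},\qquad R(M(z))\gtrsim\frac{\max\{\|z\|_p,\ bN^{1/p}\}}{1+\|v\|_q+bN^{1/q}}.\tag{5}$$

### B. An unconditional bound

**Proposition 2.** Let $B\ge1$, and let $n$ be large enough in terms of $q$ and $B$. Suppose that $N_0=N$ and $2B\Lambda\le k\le2Nn^{-1/q}$. Then $F$ can be chosen so that:

(i) $\|v\|_q\le C_{q,B}\,r^{1/q}$ and $F(\lfloor N/32\rfloor)\le3k/4$;

(ii) for every fixed set $T$, a uniformly random set $S$ of size $k$ satisfies $\mathbb P\big(|S\cap T|>F(|T|)\big)\le e^{-B\Lambda}$.

*Proof.* See Appendix B. ∎

**Theorem 2.** Let the parameters satisfy Assumption 1, and let $a\ge1$. For every randomized algorithm making at most $e^{a\Lambda}$ queries, there is a polytope $\mathcal K\subset[0,x_{\max}]^N$ such that, for $\Phi=\iota_{\mathcal K}$, the output has gap at least
$$\log\Gamma-C_{p,q,a}$$
with probability at least $1-1/N$.

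*Proof.* Constants may depend on $a$ in this proof. We may assume that $n$ is large, since $\Gamma$ is bounded otherwise. Set $B=a+2$. Take $k$ in the range of Proposition 2, to be specified below, and the corresponding $F$. Define
$$\mathcal K_0=M(\mathcal P),\qquad\mathcal K_S=\operatorname{conv}\big(\mathcal K_0\cup\{M(\mathbf 1_S)\}\big).$$

*Step 1: the sparse vertex stays hidden.* Fix the random seed and run the algorithm on $\mathcal K_0$. Treat its output as one last evaluation query. We attach directions to the queries as follows.

- If a query $g$ is answered by $x$, optimality provides $\theta\in-\partial g(x)$ such that $x$ maximizes $\langle\theta,\cdot\rangle$ on $\mathcal K_0$.
- If an evaluation is made at $x\notin\mathcal K_0$, choose $\theta$ with $\langle\theta,x\rangle>\max_{\mathcal K_0}\langle\theta,\cdot\rangle$.

There are at most $2e^{a\Lambda}$ such directions, and none depends on $S$. Call $S$ *hidden* if $|S\cap T_t(\theta)|\le F(t)$ for each of them and all $t$. By Proposition 2(ii), a random $S$ fails to be hidden with probability at most
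$$2Ne^{(a-B)\Lambda}\le e^{-\Lambda}\le1/N.$$

If $S$ is hidden, Lemma 2(i) shows that each $\langle\theta,\cdot\rangle$ has the same maximum on $\mathcal K_S$ as on $\mathcal K_0$. Every optimality or infeasibility certificate above then remains valid for $\mathcal K_S$. Minimizers are unique, so the runs on $\mathcal K_0$ and $\mathcal K_S$ coincide. The output either lies in $\mathcal K_0$ or is infeasible for $\mathcal K_S$.

Averaging over seeds gives one set $S$ for which this last conclusion holds with probability at least $1-1/N$. By Lemma 1, it remains to choose $k$ and $b$ so that
$$\chi:=\frac{\min_{\mathcal K_0}R}{R(M(\mathbf 1_S))}\gtrsim\Gamma.$$
Each value of $k$ used below is admissible for large $n$.

*Step 2: the case $p<1$.* Take $b=0$. By (5), Lemma 2(ii) and Proposition 2(i),
$$\chi\gtrsim\frac{kN^{1/p-1}}{r^{1/q}k^d}=n^{1/p-1}(k/r)^{1-d}.$$
The choice $k=\lceil2B\Lambda\rceil$ gives the first term of (1). By (2), the choice $k=\lceil rn^{1-1/q}\rceil$ gives the second. We use whichever is better.

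*Step 3: the case $p\ge1$.* Take $b=n^{-1/q}$ and $k=\lceil rn^{1-p/q}\rceil$. Then $bN^{1/q}=r^{1/q}$ and $b^pN\le k$, so (5) gives
$$\chi\gtrsim(N/k)^d\gtrsim n^{pd/q}.$$
The first term of (1) is at most $L\lesssim n^{pd/q}$ in this case, so $\chi\gtrsim\Gamma$. ∎

Theorems 1 and 2 match whenever $\log(2x_{\max}/\beta)\le N^{O(1)}$. For every sufficiently large constant $a$, the optimal worst-case gap with $e^{a\Lambda}$ queries is then $\log\Gamma+O(1)$, uniformly in $r$.

### C. Hardness with an efficient proximity operator

Theorem 2 leaves open whether an algorithm could gain by inspecting the program that answers its queries. We now replace the random set by codewords, chosen so that any sparse vertex visible in a query direction can be found efficiently.

**Proposition 3.** Fix an integer $m\ge2$ and $\gamma\in\{1/m,\,1-1/m\}$. Let $\nu\ge1$ be an integer, let $Q>\nu$ be prime, and set $A=2m(\nu+m)$. There are explicit sets $S_w\subset\mathbb F_Q^m$, indexed by $w\in\{0,1\}^\nu$ and each of size $Q^{\gamma m}$, with the following property. Given any $T\subset\mathbb F_Q^m$, one can compute in time $Q^{O_m(1)}$ a list containing every $w$ such that
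$$|S_w\cap T|>A|T|^\gamma.$$

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $p\in\,]0,2[$ be rational, let $q\ge2$ be an integer, and let $\varepsilon>0$. To each 3-CNF formula $\varphi$ one can associate integers $k\le N$, polynomially bounded and computable in polynomial time, and a rational polytope $\mathcal K_\varphi\subset[0,1]^N$, such that:

(i) the vertices of $\mathcal K_\varphi$ have polynomial bit size, and, given $\varphi$, any rational linear function can be maximized exactly over $\mathcal K_\varphi$ in polynomial time;

(ii) for $\Phi=\iota_{x_{\max}\mathcal K_\varphi}$ and any parameters satisfying Assumption 1,
$$\begin{aligned}\min\Omega&\le d\log k+C&&\text{if $\varphi$ is satisfiable,}\\ \min\Omega&\ge d\log k+(\omega-\varepsilon)\log N&&\text{otherwise.}\end{aligned}$$

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves gap at most $(\omega-2\varepsilon)\log N$ on all these instances, even when it is given $\varphi$.

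*Proof.* Let $\varphi$ have $\nu$ variables. Adding dummy variables, we may assume that $\nu$ is large.

*Step 1: construction.* If $p\ge q/(q+1)$, take $m=q$ and $\gamma=1-1/q$. Otherwise take $\gamma=1/m$, with $m\ge2$ so large that $(d-1)/m\le\varepsilon/2$. In both cases $\gamma\le1-1/q$.

Choose a prime $Q\in[\nu^c,2\nu^c]$, where $c\ge2$ is a constant fixed in Step 3. Set $N_0=Q^m$ and $k=N_0^\gamma$, and index the first $N_0$ coordinates by $\mathbb F_Q^m$.

- For $p<1$, take $N=N_0$ and $b=0$.
- For $p\ge1$, take $N=\lceil k^{q/(q-p)}\rceil\ge N_0$, and let $b$ be the power of two in $\,]N^{-1/q}/2,\,N^{-1/q}]$.

Let $F$ be the least concave majorant on $\{0,\dots,N_0\}$ of $t\mapsto\min\{k,t,\lceil At^\gamma\rceil\}$. It is rational and satisfies $F(t)\le\min\{k,t,2At^\gamma\}$ and $F(N_0)=k$. It therefore meets the conditions of Section IV-A. Define $\mathcal K_\varphi$ by
$$x_{\max}\mathcal K_\varphi=M\Big(\operatorname{conv}\big(\mathcal P\cup\{\mathbf 1_{S_w}: w\text{ satisfies }\varphi\}\big)\Big).$$

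*Step 2: linear maximization.* Only the first $N_0$ entries of a direction $\theta$ matter. Suppose that $\langle\theta,\mathbf 1_{S_w}\rangle$ exceeds the maximum over $\mathcal P$. By Lemma 2(i), $|S_w\cap T_t(\theta)|>F(t)$ for some $t$. This cardinality is at most $\min\{k,t\}$, so it exceeds $At^\gamma$.

We therefore apply Proposition 3 to all the sets $T_t(\theta)$ and keep the listed assignments that satisfy $\varphi$. Comparing their vectors with the best vertex of $\mathcal P$, which is found by sorting, gives a maximizer. This proves (i).

*Step 3: optimal values.* We have $b^pN\lesssim k$. If $\varphi$ is satisfiable, (5) gives a feasible point with $R\lesssim k^d$.

Otherwise the feasible set is $M(\mathcal P)$. Since $v_t\le2At^{-1/q}$,
$$\|v\|_q\le2A(1+\log N)^{1/q}.$$
Moreover $F(t_0)\le2k/3$ for $t_0=\lfloor N_0(3A)^{-1/\gamma}\rfloor$. By (5) and Lemma 2(ii), up to a factor $\nu^{O(1)}\log N$, every feasible point has $R$ at least
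$$kN^{1/p-1}=k^dN^{1/p-1+\gamma(1-d)}\quad(p<1),\qquad N^d\ge k^dN^{pd/q}\quad(p\ge1).$$
By (2) and the choice of $m$, the exponent of $N$ on each right-hand side is at least $\omega-\varepsilon/2$. The exponent in $\nu^{O(1)}$ does not depend on $c$, and $N\ge\nu^c$. For large $c$ and $\nu$, all the lost factors together are below $N^{\varepsilon/2}$. Lemma 1 now gives (ii).

Finally, evaluating $R$ within a constant factor at a point of gap at most $(\omega-2\varepsilon)\log N$ would distinguish the two cases. ∎

**Remark 2.** By (i) and the ellipsoid method [12], the proximity operator of $\iota_{\mathcal K_\varphi}$, in any rational metric, can be computed to any prescribed number of bits in polynomial time. The hardness thus comes from the penalty, since the proximal steps themselves are tractable.

## V. Conclusion

Under Assumption 1, the critical point guarantee for SPOQ can be strengthened to a global gap of $\log\Gamma+O(1)$ with a multistart scheme. For general convex data terms, no choice of metric, majorant or restart rule does better with a comparable number of subproblems. For rational $p$ and integer $q$, the polynomial-budget exponent $\omega$ is also a threshold of NP-hardness.

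Two questions remain open here. One is whether Theorem 3 extends to all real $q\ge2$. The other is whether an explicitly given least-squares constraint permits a smaller exponent.

## Appendix A: Proof of Proposition 1

*1) A quantizer.* Fix $\sigma$, the associated $\mu$, and $1\le j\le N$. We construct at most $C^j\log(2N)$ boxes in $\mathbb R^j$ such that every $u$ with $\|u\|_\infty\le2N\sigma$ lies in a box all of whose points $u'$ satisfy
$$\|u'\|_p\lesssim\|u\|_p+\mu,\qquad\|u'\|_q\ge\tfrac14\|u\|_q-\mu.\tag{6}$$

Let $\delta$ be the smallest number of the form $2^l\mu j^{-1/p}$, with $l\ge0$ an integer, such that $j^{1/p}\delta\ge\|u\|_p/8$. It takes $O(\log(2N))$ possible values. By minimality and $\|u\|_p\le j^d\|u\|_q$,
$$j^{1/p}\delta\le\mu+\|u\|_p/4,\qquad j^{1/q}\delta\le\mu+\|u\|_q/4.$$
Set $I_0=[-\delta,\delta]$ and $I_{\pm l}=\pm[2^{l-1}\delta,2^l\delta]$ for $l\ge1$. Choose a box $\prod_iI_{a_i}$ containing $u$. Its points satisfy $|u_i'|\le2|u_i|+\delta$ and $|u_i|\le2|u_i'|+\delta$, which gives (6).

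Since $|a_i|\lesssim(|u_i|/\delta)^p$, we have $\sum_i|a_i|\lesssim j$. There are at most $C^j$ such integer vectors.

*2) The cells.* Fix a partition of the coordinates into $h=\lceil\Lambda\rceil$ groups $G_1,\dots,G_h$, each of size at most $2N/\Lambda$. Given $x$, make the following choices.

- Choose $\sigma\in\{\beta,2\beta,4\beta,\dots\}$ with $\sigma\le\max\{\|x\|_\infty,\beta\}<2\sigma$.
- Let $J$ index $r$ largest entries of $|x|$, and let $\mathcal B$ be the box of $x_J\in\mathbb R^r$.
- Set $u_i=\|x_{G_i\setminus J}\|_s$, and let $\bar u\ge u$ be the upper corner of the box of $u\in\mathbb R^h$.

The cell
$$\mathcal E=\{z:\ z_J\in\mathcal B,\ \ \|z_{G_i\setminus J}\|_s\le\bar u_i\ \text{ for all }i\}$$
is convex and contains $x$. Since $\binom Nr\le e^\Lambda$, the number of possible pairs $(\mathcal E,\sigma)$ is as claimed.

*3) Norms near the cell.* Put
$$P=\max\{\|x\|_p,\beta\},\qquad H=\max\{\|x_J\|_q,\eta\},\qquad\kappa=(n/L)^{1/p-1/s}.$$
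Then $P\ge\sigma$, $H\ge\sigma$, $\kappa\ge1$ and $\kappa\mu\le\sigma$.

Let $\operatorname{dist}(z,\mathcal E)\le\mu$. The point $z$ differs from a point of $\mathcal E$ by at most $\sigma/16$ in both $\ell_p$ and $\ell_q$. By (6), $\|z\|_q\ge\|x_J\|_q/4-\sigma/8$, so
$$\max\{\|z\|_q,\eta\}\ge H/8.\tag{7}$$
By (6) and Hölder's inequality on each group,
$$\max\{\|z\|_p,\beta\}\lesssim\sigma+\|x_J\|_p+\kappa\|u\|_p\lesssim\kappa P,\tag{8}$$
where the last step uses $\|u\|_p\le\|x\|_p$.

*4) Comparing the ratios.* Set $\tau=Hr^{-1/q}$ and $U=P^p/(r\tau^p)$. The entries of $x$ outside $J$ are at most $\tau$ in magnitude. Hence $\|x_{J^c}\|_q^q\le\tau^{q-p}P^p=UH^q$, and
$$R(x)\ge\frac P{H(1+U)^{1/q}}=\frac{r^dU^{1/p}}{(1+U)^{1/q}}.\tag{9}$$
Combining (9) first with (7)–(8), and then with $R(z)\le N^d$, gives
$$R(z)/R(x)\lesssim\kappa(1+U)^{1/q},\tag{10}$$
$$R(z)/R(x)\lesssim(n/U)^d\qquad(U\ge1).\tag{11}$$

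Suppose that $p\ge1$, so that $\kappa=1$. Use (10) if $U\le n^{1-p/q}$, and (11) otherwise. Both give the bound $n^{pd/q}$.

Suppose now that $p<1$. We have $\|u\|_1=\|x_{J^c}\|_1\le\tau^{1-p}P^p=Ur\tau$, so
$$\kappa\|u\|_p\le\kappa h^{1/p-1}\|u\|_1\lesssim n^{1/p-1}Ur^dH.$$
Also $\sigma+\|x_J\|_p\le2r^dH$. Thus (7), (9) and the first inequality of (8) yield
$$R(z)/R(x)\lesssim n^{1/p-1}U^{1-d}\qquad(U\ge1).\tag{12}$$
If $U\le L$, (10) gives $n^{1/p-1}L^{1-d}$. If $U\ge n^{1-1/q}$, (11) gives $n^{d/q}$. Between these thresholds, the right-hand side of (12) is monotone in $U$, and by (2) its endpoint values are these same two quantities. This proves (3). ∎

## Appendix B: Proof of Proposition 2

Set $\rho=k/N\le2n^{-1/q}$ and $A_0=2qB$. Define
$$F(t)=\min\big\{k,\ t,\ 8\rho t+B\Lambda,\ 8\rho t+A_0r^{2/3}t^{1/3}\big\}.$$
This function meets the conditions of Section IV-A.

(i) We have $F(\lfloor N/32\rfloor)\le k/4+B\Lambda\le3k/4$. Next,
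$$v_t\le F(t)/t\le8\rho+A_0\min\{1,(r/t)^{2/3}\}.$$
Since $q\ge2$ and $\sum_{t>r}(r/t)^{4/3}\le3r$,
$$\|v\|_q\le8\rho N^{1/q}+A_0(4r)^{1/q}\le(16+2A_0)r^{1/q}.$$

(ii) Let $t=|T|$ and $j=\lfloor F(t)\rfloor+1$. The event is $|S\cap T|\ge j$, which is impossible if $j>\min\{k,t\}$. Otherwise,
$$t\ge j>8\rho t+\min\{B\Lambda,\ A_0r^{2/3}t^{1/3}\},$$
and a union bound gives
$$\mathbb P(|S\cap T|\ge j)\le\binom tj\rho^j\le(e\rho t/j)^j.$$
If $j\ge B\Lambda$, this is at most $(e/8)^j\le e^{-B\Lambda}$.

If $j<B\Lambda$, then $j>A_0r^{2/3}t^{1/3}$. Together with $t\ge j$, this implies $j\ge A_0r$. It also implies $t/j\le(j/r)^2\le(BL)^2$. For large $n$, therefore,
$$e\rho t/j\le2e(BL)^2n^{-1/q}\le e^{-L/(2q)}.$$
The probability is again at most $e^{-A_0rL/(2q)}=e^{-B\Lambda}$. ∎

## Appendix C: Proof of Proposition 3

### 1) The case $\gamma=1-1/m$

Write the coordinates as $(X_1,\dots,X_{m-1},Y)$. Let $S_w$ be the zero set in $\mathbb F_Q^m$ of
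$$P_w=Y-f_w,\qquad f_w=\sum_{j=1}^{m-1}\sum_{i=1}^\nu w_iX_j^{\,i+j}.$$
It has $Q^{m-1}$ points, and $\deg P_w\le E:=\nu+m-1$.

We split $T$ into pieces, each lying on an irreducible variety. Few polynomials $P_w$ vanish on that variety, and all the others vanish on only a small part of the piece. The use of Hilbert functions is in the spirit of [13], [14], and the use of distinct exponents is in the spirit of [15].

Varieties below are defined and irreducible over $\mathbb F_Q$, with points in the algebraic closure. We use two published results.

- *Bézout's inequality* [16]. If a polynomial of degree at most $\Delta$ does not vanish identically on a variety $V$, the components of its zero set in $V$ have dimension $\dim V-1$ and total degree at most $\Delta\deg V$.
- *Effective decomposition* [17], [18]. For fixed $m$, the irreducible components of the zero set of a polynomial system over $\mathbb F_Q$ can be computed, each with defining equations and a generic point, in time polynomial in $Q$, the degrees and the number of equations.

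Substituting the generic point turns the condition that a polynomial vanishes on $V$ into linear equations in its coefficients.

*Step 1: few $P_w$ vanish on a variety $V$ of positive dimension.* The vectors $w\in\mathbb F_Q^\nu$ with $P_w|_V=0$ form an affine space. Suppose it is nonempty. Its direction space is $\mathcal U=\{w:f_w|_V=0\}$.

Choose a geometrically irreducible curve in $V$. Some $X_j$ is nonconstant on it, since $Y$ is a function of the $X_j$ there. Choose a place of the curve at which some $X_j$ has a pole. Let $a_j$ be the pole order of $X_j$, with $a_j=0$ if $X_j$ is regular.

Let $w\in\mathcal U\setminus\{0\}$ have last nonzero index $i$. The $j$-th inner sum in $f_w$ has pole order $(i+j)a_j$. The largest order must occur twice, so
$$(i+j)a_j=(i+j')a_{j'}>0\quad\text{for some }j<j'.$$
Each pair $(j,j')$ allows at most one value of $i$. The dimension of $\mathcal U$ equals the number of last nonzero indices that occur, so it is at most $\binom{m-1}2$. The affine space can thus be listed in time $Q^{O_m(1)}$.

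*Step 2: finding a piece.* Let $t=|T|\ge1$ and $\Delta=\lceil t^{1/m}\rceil-1$, so that $\Delta^m<t$. Start with $V$ equal to the whole affine space. Whenever $\dim V>0$ and some polynomial of degree at most $\Delta$ vanishes on $T\cap V$ but not on $V$, replace $V$ by the components of its zero set in $V$.

The current varieties always cover $T$. If all of them reached dimension zero, Bézout's inequality would give $t\le\Delta^m$. So we find a variety $V$ of positive dimension for which no such polynomial exists. The recursion has depth at most $m$, and the total degree at each level is at most $Q^m$, so it takes polynomial time.

Let $H(i)$ be the dimension of the space of polynomials over $\mathbb F_Q$ of degree at most $i$, restricted to $V$. For $i=\Delta$, evaluation on $T\cap V$ is injective on this space. Choose $T'\subset T\cap V$ of size $H(\Delta)\ge1$ on which evaluation is bijective.

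*Step 3: intersections with a piece.* We claim that, if $P_w|_V\ne0$,
$$|S_w\cap T'|\le\frac{mE}{\Delta+1}|T'|\le mE\,t^{-1/m}|T'|.\tag{13}$$
This is trivial if $E>\Delta$. Otherwise, since $V$ is irreducible, multiplying the restrictions of degree at most $\Delta-E$ by $P_w$ gives a space of dimension $H(\Delta-E)$. Its elements have degree at most $\Delta$ and vanish on $S_w\cap T'$. Hence
$$|S_w\cap T'|\le H(\Delta)-H(\Delta-E).$$

We recall the proof of the classical inequality $iH(i)\le(i+m)H(i-1)$. For a graded monomial order, $H(i)$ counts the standard monomials of degree at most $i$, and standard monomials are closed under division. Pad each one to degree $i$ with an extra variable. Let it send to its quotient by each variable a weight equal to the exponent of that variable. Each monomial sends total weight $i$, and each padded standard monomial of degree $i-1$ receives at most $i+m$.

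Iterating this inequality gives
$$\frac{H(\Delta-E)}{H(\Delta)}\ge\prod_{l=1}^m\Big(1-\frac E{\Delta+l}\Big)\ge1-\frac{mE}{\Delta+1},$$
which proves (13).

*Step 4: the list.* List the Boolean vectors $w$ with $P_w|_V=0$, remove $T'$ from $T$, and repeat from Step 2 until $T$ is empty. If $w$ is never listed, summing (13) over the pieces gives, for the original set $T$,
$$|S_w\cap T|\le mE\sum_{i=1}^{|T|}i^{-1/m}\le2mE\,|T|^{1-1/m}\le A|T|^\gamma.$$

### 2) The case $\gamma=1/m$

This case is the known interpolation decoding of multiplicity codes [19]–[21]. We include the argument for completeness. Set $f=\sum_{i=1}^\nu w_iX^{i-1}$ and
$$S_w=\big\{(\xi,f(\xi),f'(\xi),\dots,f^{(m-2)}(\xi)):\ \xi\in\mathbb F_Q\big\}.$$
Let $h=\lfloor|T|^{1/m}\rfloor$. Since $(h+1)^m>|T|$, linear algebra gives a nonzero polynomial $P(X,Y_0,\dots,Y_{m-2})$, of degree at most $h$ in each variable, that vanishes on $T$.

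Suppose that $|S_w\cap T|>A|T|^{1/m}$. Then $m\nu h<|S_w\cap T|\le Q$. The polynomial $P(X,f,f',\dots)$ has degree at most $m\nu h$ and more roots than that, so it is zero.

Among the nonzero iterated $Y$-derivatives of $P$ that vanish under this substitution, $P$ included, choose $\tilde P$ of least total degree. It involves some $Y$ variable. Let $Y_j$ be the last one it involves. Since $h<Q$, the polynomial $\partial\tilde P/\partial Y_j$ is nonzero. By minimality it stays nonzero after substitution. Its degree is then below $Q$, so it is nonzero at some $\xi\in\mathbb F_Q$.

Differentiating $\tilde P(X,f,\dots,f^{(j)})=0$ repeatedly at $\xi$ now determines $f^{(j+1)}(\xi),f^{(j+2)}(\xi),\dots$ from $f(\xi),\dots,f^{(j)}(\xi)$. As $\deg f<Q$, this recovers $f$, in polynomial time using truncated power series. Trying all $Q^{O_m(1)}$ choices of $\tilde P$, $\xi$ and the initial values produces the required list. ∎
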